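# Learning Noisy-OR Networks with Overlapping Causes in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noisy-OR network is a basic nonlinear latent variable model. Known efficient learning algorithms either need a graph in which each hidden cause has a few nearly private effects, or need random weights and incur an error that does not vanish with more data. We give a polynomial time algorithm that recovers the number of causes and the graph exactly, and all parameters to any precision. We assume that the parameters are bounded away from their extremes, that each cause has logarithmically many effects, and that causes are pairwise separated. The graph may be sparse or complete, and hidden variables may outnumber observed ones exponentially. The logarithmic degree condition is necessary up to a constant factor.

## 1 Introduction

Efficient learning algorithms are known for many latent variable models whose observations depend linearly on the hidden variables. Far less is known when the dependence is nonlinear. A standard example is the noisy-OR network, which underlies the QMR-DT diagnostic system (Shwe et al., 1991). As is customary, we call its hidden variables *diseases* and its observed variables *symptoms*.

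There are $m$ independent binary diseases with priors $\Pr[h_j=1]=p_j$. Given $h$, the $n$ binary symptoms are independent and
$$\Pr[x_i=0\mid h]=\lambda_i\prod_{j=1}^m q_{ji}^{\,h_j}.$$
Here $q_{ji}$ is the probability that disease $j$ fails to cause symptom $i$, and $1-\lambda_i$ is a leak probability. The symptoms of disease $j$ form the set $N_j=\{i:q_{ji}<1\}$. The learner sees independent copies of $x$, and knows neither $m$ nor the sets $N_j$.

The difficult case is the one in which diseases overlap heavily. Arora et al. (2017) handled it for random networks by decomposing a tensor that is only approximately of low rank. This leaves a systematic error that more samples cannot remove. To our knowledge it has remained open whether heavily overlapping networks can be learned to arbitrary precision in polynomial time, and whether randomness of the weights is needed.

### 1.1 Our Contributions

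We show that a deterministic condition on pairs of diseases suffices. Throughout, edge strengths are bounded away from $0$ and $1$, priors are bounded away from $1$, and no symptom is almost always present. We write $M$ for an upper bound on $m$ and on every $1/p_j$.

**Learning separated networks.** Call a network separated if no vector $q_j$ is close, on its own symptoms $N_j$, to another vector $q_k$ or to an entrywise power of $q_k$.

**Theorem 1** (informal version of Theorem 3). *A separated network in which each disease has $\Omega(\log M)$ symptoms can be recovered to precision $\epsilon$ from $\mathsf{poly}(M)\,\epsilon^{-2}\log n$ samples in time $\mathsf{poly}(n,M,1/\epsilon)$.*

**Learning sparse and fully connected networks.** Separation can come from the graph alone or from the strengths alone.

**Theorem 2** (informal version of Corollaries 1 and 2). *Separation holds for all choices of strengths if no disease shares more than 99% of its symptoms with any one other disease. It also holds with high probability for every graph with disease degrees $\Omega(\log M)$ if the strengths receive random perturbations of constant size.*

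In particular, smoothed fully connected networks with up to $2^{cn}$ diseases, each of prior about $1/m$, are learnable in time polynomial in their size. With $2^n$ diseases, recovery is impossible from any number of samples (Theorem 4).

**Making diseases rare.** The log-probability that a set of symptoms is absent is a sum of nonlinear terms, one for each disease. The term of a rare disease is almost linear. We do not assume that diseases are rare. The algorithm instead arranges this, in two ways.

First, a random walk selects symptoms whose common parents have geometrically decreasing total weight. Each step certifies that the next one is again in the linear regime. Second, conditioning on absent symptoms lowers the odds of their parents, so that only constantly many terms of each series matter.

**Limitations.** The exponent of our polynomial is large and depends on the constants in the assumptions. We need a minimum edge strength, which Arora et al. (2017) do not. We also do not cover diseases of constant degree, which Jernite et al. (2013) can handle in suitable graphs.

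### 1.2 Related Work

Kearns and Mansour (1998) recover networks in which each symptom has boundedly many parents. Halpern and Sontag (2013) learn the parameters of a known, sufficiently sparse graph. Their extension to fully connected networks uses a search that can be exponential in the number of parents. Jernite et al. (2013) also learn the graph, provided that the diseases can be removed one by one so that each has four symptoms, no two of which share another remaining parent. We use the idea from these last two papers of subtracting diseases once they are learned.

The closest work is that of Arora et al. (2017), who study independent random weights and a common small prior. Their tensor of pointwise mutual information is, up to sign, the third-order case of our statistic $G$, and its power series expansion is theirs. We use orders up to $O(\log M)$ and no tensor decomposition. Buhai et al. (2020) study recovery by variational training empirically. Gordon et al. (2023) prove local identifiability for a related model with exchangeable observations, and pose fast robust recovery as a goal.

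The factorization over absent symptoms and its combination with inclusion–exclusion go back to Heckerman (1989). Chakrabarty and Huang (2012) use similar alternating sums to reconstruct coverage functions from value queries. Goel and Panigrahy (2019) show that a feed-forward network whose first-layer units rarely fire is close in expectation to its linear part. We use the same principle, but there the rarity is an assumption on the thresholds.

### 1.3 Notation

Logarithms are natural. We write $r_j=p_j/(1-p_j)$ and $q_j=(q_{ji})_{i\le n}$. For a vector $v$, we write $v^l$ for its entrywise power and $v(S)=\prod_{i\in S}v_i$. A *probe* is a pair $\pi=(A,B)$ of disjoint sets of symptoms. Its size is $|A|+|B|$, and
$$\Lambda_\pi(v)=\prod_{i\in A}v_i\prod_{i\in B}(1-v_i).$$
Arithmetic operations, logarithms and exponentials have unit cost.

**Note:** Proofs that are not given in the main text appear in full in the Appendix.

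## 2 Recovery of Separated Networks

The algorithm finds one disease per round. Step 1 locates a set in which the symptoms of some new disease have constant density. Step 2 isolates a new disease and estimates it to precision $1/\mathsf{poly}(M)$. After the last round, Step 3 removes the remaining bias.

We begin with the assumptions. The learner is given $\gamma\in(0,1/10]$ and $M\ge\max(m,2)$.

**Assumption 1** (Bounded parameters). *For all $i,j$ we have $1/M\le p_j\le1-\gamma$, $\;q_{ji}\in[\gamma,1-\gamma]\cup\{1\}$, and $\Pr[x_i=0]\ge\gamma$.*

**Assumption 2** (Separation). *For all $j\ne k$ and all integers $l\ge1$,*
$$\sum_{i\in N_j}|q_{ji}-q_{ki}^l|\ge\gamma|N_j|.$$

The vector $q_k^l$ describes $l$ copies of disease $k$ acting together. Since $q-q^l\ge\gamma/2$ for $q\in[\gamma,1-\gamma]$ and $l\ge2$, the two assumptions give
$$\sum_{i\in N_j}|q_{ji}-q_{ki}^l|\ge\frac\gamma2|N_j|\qquad\text{for all }(k,l)\ne(j,1).\tag{1}$$

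**Assumption 3** (Degree). *Every disease has $|N_j|\ge C\log M$, for a sufficiently large $C=C(\gamma)$.*

**Theorem 3.** *Under Assumptions 1–3, for every $\epsilon\in(0,1)$ there is an algorithm that uses $M^{O_\gamma(1)}\epsilon^{-2}\log n$ samples and time $M^{O_\gamma(1)}\epsilon^{-2}n^2\log n$. With probability at least $0.9$ it outputs $m$ and, up to relabeling the diseases, every $N_j$ exactly and every $p_j,q_{ji},\lambda_i$ to within $\epsilon$.*

**Constants.** Set
$$\eta=\frac{\gamma^3}{100},\qquad L=\Big\lceil\frac{20}{\gamma^3}\Big\rceil,\qquad T_1=\lceil32\eta^{-2}\log M\rceil,$$
$$R=\big\lceil2M^{12}(36/\gamma^{11})^{T_1}\big\rceil,\qquad T_2=\big\lceil2\eta^{-2}\log(M^{18}R)\big\rceil,\qquad\zeta=\epsilon M^{-18}.$$
Then $T_1\le T_2=O_\gamma(\log M)$ and $R=M^{O_\gamma(1)}$.

We may assume that $M$ exceeds a constant $M_0(\gamma)$, since replacing $M$ by $\max(M,M_0)$ only changes constants that depend on $\gamma$. In particular, each of the quantities of size $O_\gamma(\log M)$ below is at most $\sqrt M$. We use Assumption 3 in the form
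$$T_2\le\gamma\eta|N_j|/2.\tag{2}$$

**The statistics.** By independence of the diseases,
$$F(S):=\log\Pr[x_S=0]=\sum_{i\in S}\log\lambda_i+\sum_j\log(1-p_j)+\sum_j\log\big(1+r_jq_j(S)\big).$$
For a probe $(A,B)$, define
$$G(A,B)=\sum_{S\subseteq B}(-1)^{|S|}F(A\cup S),\qquad g_j(A,B)=\sum_{S\subseteq B}(-1)^{|S|}\log\big(1+r_jq_j(A\cup S)\big).$$
When $|B|\ge2$, the alternating sum cancels the first two sums in $F$. If some $i\in B$ lies outside $N_j$, the terms of $g_j$ cancel in pairs. So for $|B|\ge2$,
$$G(A,B)=\sum_{j:\,B\subseteq N_j}g_j(A,B).\tag{3}$$
Thus $B$ selects its common parents, and $A$ multiplies their odds by $q_j(A)$.

Let $\hat F$ and $\hat G$ be the empirical versions of $F$ and $G$. In the rest of this section we assume that
$$|\hat F(S)-F(S)|\le\zeta(\gamma/2)^{T_2}\qquad\text{for all }|S|\le T_2+1.\tag{4}$$
Every value of $\hat G$ that we use then has error at most $\zeta\gamma^{T_2}$. All probabilities in this section refer to the coins of the algorithm.

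### 2.1 Step 1: Locating a Disease

At the start of a round, some set $K$ of diseases has been found. We maintain the following invariant.

> For each $k\in K$, the set $N_k$ is known, and so are estimates $\hat r_k,\hat q_k$ with entrywise error at most $M^{-15}$.

Let $J=[m]\setminus K$ and $D=\max_{j\in J}|N_j|$. The linear part of the contribution of $J$ to $G(\emptyset,B)$ is
$$w(B)=\sum_{j\in J}r_j\prod_{i\in B}(1-q_{ji}).$$

We estimate it as follows. Let $s_0=\lfloor\log M/\log(1/\gamma)\rfloor$. For $2\le|B|\le s_0$, compute $\hat G(\emptyset,B)-\sum_{k\in K}\hat g_k(\emptyset,B)$, where $\hat g_k$ uses the estimated parameters. Let $W(B)$ be this number if it is at least $M^{-3}$, and $0$ otherwise. Put $W(B)=1$ if $|B|=1$, and $W(B)=0$ if $|B|>s_0$.

In general the terms in (3) have both signs, and $W$ need not resemble $w$. Call a set $B$ with $2\le|B|\le s_0$ *safe* if $|B|=2$, or if $2^{|B|}r_j\le1/2$ for every $j\in J$ with $B\subseteq N_j$.

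**Lemma 1.** *If $B$ is safe, then $\frac{\gamma^2}4w(B)\le W(B)\le2w(B)$.*

The following walk only takes steps that reduce $W$ by a large constant factor. After such a step all common parents in $J$ must be rare, so the next sets are again safe.

**Algorithm 1: Locate**

1. Choose $a$ uniformly among the symptoms with $W(\{a,b\})>0$ for some $b\neq a$. Set $B=\{a\}$.
2. Call $i\notin B$ *light* if $0<W(B\cup\{i\})\le\gamma^8W(B)$, and *heavy* if $W(B\cup\{i\})>\gamma^8W(B)$. Let $H(B)$ consist of $B$ and the heavy symptoms.
3. If light symptoms exist, add one to $B$, chosen with probability proportional to $W(B\cup\{i\})$, and go to line 2.
4. Return $H(B')$ for a uniformly random visited set $B'$.

**Lemma 2.** *Let $j\in J$ have $|N_j|\ge\gamma D$. With probability at least $M^{-11}$, Locate returns a set $H$ with $|H|\le9\gamma^{-10}D$ and $|N_j\setminus H|\le\gamma|N_j|/4$.*

*Proof.* We first show by induction that every set $B$ of size $s$ that the walk can visit satisfies:

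(i) $M^{-3}\le W(B)\le\gamma^{8(s-1)}$ and $w(B)\le4\gamma^{-2}W(B)$;

(ii) $s<s_0$, and $B\cup\{i\}$ is safe for every $i\notin B$.

Let $B=\{a\}$. We have $\gamma\le\Pr[x_a=0]\le\exp(-\sum_kp_k(1-q_{ka}))$ and $r_k\le p_k/\gamma$. Hence $w(B)\le\gamma^{-1}\log(1/\gamma)\le\gamma^{-2}$, which gives (i). Pairs are safe, which gives (ii).

Let $s\ge2$. Then $B$ is safe by induction, so (i) follows from Lemma 1 and the definition of light. Every $k\in J$ with $B\subseteq N_k$ therefore satisfies
$$r_k\le\gamma^{-s}w(B)\le4\gamma^{7s-10}\le4\gamma^{2s}.$$
At least one such $k$ exists, because $W(B)>0$. Since $r_k\ge1/M$, we get $s\le\log(4M)/(2\log(1/\gamma))<s_0$. Also $2^{s+1}r_k\le8(2\gamma^2)^s\le1/2$. This proves (ii).

By (i), (ii) and Lemma 1,
$$\sum_{i\notin B}W(B\cup\{i\})\le2\sum_{i\notin B}w(B\cup\{i\})\le2Dw(B)\le8\gamma^{-2}D\,W(B).\tag{5}$$
So there are at most $8\gamma^{-10}D$ heavy symptoms, and $|H(B)|\le9\gamma^{-10}D$ whenever $B\subseteq N_j$.

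Call $B\subseteq N_j$ *successful* if $|N_j\setminus H(B)|\le\gamma|N_j|/4$. Put $\kappa=\gamma^4/32$. We claim that, from a visited set $B\subseteq N_j$ of size $s$, the walk reaches a successful set with probability at least $M^{-3}\kappa^{s_0-s}/W(B)$.

If $B$ is successful, this follows from (i). Otherwise $N_j\setminus H(B)$ has more than $\gamma^2D/4$ elements. Each such $i$ has $w(B\cup\{i\})>0$, so it is light by Lemma 1. By (5) and downward induction on $s$, the probability is at least
$$\sum_{i\in N_j\setminus H(B)}\frac{W(B\cup\{i\})}{8\gamma^{-2}D\,W(B)}\cdot\frac{M^{-3}\kappa^{s_0-s-1}}{W(B\cup\{i\})}\ge\frac{M^{-3}\kappa^{s_0-s}}{W(B)}.$$
This proves the claim.

By Lemma 1 the starting symptom is uniform in $\bigcup_{k\in J}N_k$, so it lies in $N_j$ with probability at least $\gamma/M$. Moreover $\kappa^{s_0}\ge\gamma^{6s_0}\ge M^{-6}$, and line 4 picks any given visited set with probability at least $1/s_0$. The total probability is at least $\gamma M^{-10}/s_0\ge M^{-11}$. ∎

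### 2.2 Step 2: Isolating a Disease

Expanding the logarithm in $g_k$ produces one term for each power $q_k^l$. We call the pairs $(k,l)$ with $k\in[m]$ and $1\le l\le L$ *harmonics*. All probes from now on have size $T\in\{T_1,T_2\}$.

**Definition 1.** *A probe $\pi=(A,B)$ is* quiet *if $|B|\ge2$ and $|A\cap N_k|\ge\gamma T/4$ for every disease $k$ with $B\subseteq N_k$. It* isolates *$j$ if it is quiet, $\Lambda_\pi(q_j)>0$, and $\Lambda_\pi(q_k^l)\le M^{-20}\Lambda_\pi(q_j)$ for all harmonics $(k,l)\ne(j,1)$.*

For use in Step 3, we state the next two lemmas for nearby complex parameters. Let $\theta$ be the vector of all $r_j$ and all $q_{ji}$ with $i\in N_j$. Let $\mathcal P$ be the complex polydisc $\|\theta'-\theta\|_\infty\le M^{-2}$. For $\theta'\in\mathcal P$, put $q'_{ji}=1$ off $N_j$, and define $G_{\theta'}$ by (3) with the principal logarithm. Below, $E$ denotes the empty set or a single symptom outside the probe.

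**Lemma 3.** *Let $\theta'\in\mathcal P$. If $\pi$ is quiet, then*
$$\Big|G_{\theta'}(A\cup E,B)-\sum_k\sum_{l\le L}\frac{(-1)^{l+1}(r'_k)^l}{l}\,q'_k(E)^l\,\Lambda_\pi\big((q'_k)^l\big)\Big|\le\gamma^TM^{-20}.\tag{6}$$
*If $\pi$ isolates $j$, then*
$$\Big|\frac{G_{\theta'}(A\cup E,B)}{\Lambda_\pi(q'_j)}-r'_jq'_j(E)\Big|\le M^{-18}.\tag{7}$$

So an isolating probe reveals $q_{ji}$ for every $i$ outside it, as the ratio $G(A\cup\{i\},B)/G(A,B)$. Two isolating probes $\pi_1,\pi_2$ with no common symptom reveal the whole disease.

Define the *read-out* of such a pair as follows. For $i\in N_j$, let $\hat q_{ji}$ be the ratio for the first of the two probes that omits $i$. Put $\hat q_{ji}=1$ off $N_j$, and $\hat r_j=G(\pi_1)/\Lambda_{\pi_1}(\hat q_j)$. The same formulas can be applied to $\hat G$ or to $G_{\theta'}$.

**Lemma 4.** *If a probe isolates $j$, then its ratios computed from $\hat G$ are within $M^{-15}$ of $q_{ji}$, for all $i$ outside it. For two such probes with no common symptom:*

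*(a) the read-out of $G_{\theta'}$ is holomorphic on $\mathcal P$ and within $M^{-16}$ of $(r'_j,q'_j)$;*

*(b) the read-outs of $\hat G$ and $G$ differ by at most $M^2\zeta$.*

In particular, thresholding the ratios at $1-\gamma/2$ identifies $N_j$, so the algorithm can compute the read-out.

**Drawing probes.** A *profile* is a vector $u\in([\gamma,1-\gamma]\cup\{1\})^n$. Define
$$N(u)=\{i:u_i<1\},\qquad d_u(v)=\frac1{|N(u)|}\sum_{i\in N(u)}|u_i-v_i|.$$
To *draw a probe from $u$*, choose a uniform $T$-subset of $N(u)$. Then put each chosen $i$ into $A$ with probability $u_i$, and into $B$ otherwise, independently. Call the result *typical* if it is quiet and $\Lambda_\pi(q_k^l)\le M^{-25}\Lambda_\pi(u)$ for every harmonic with $d_u(q_k^l)\ge\eta$.

**Lemma 5.** *If $|N(u)|\ge T$, a probe drawn from $u$ is typical with probability at least $1-M^{15}e^{-\eta^2T/2}$.*

The failure probability is at most $1/M$ for $T=T_1$, and at most $M^{-3}/R$ for $T=T_2$.

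**Choosing among candidates.** Given any probe with $\hat G(A,B)\neq0$, we *form a profile* from it. Put $u_i=1$ on the probe and wherever the empirical ratio is at least $1-\gamma/2$. Elsewhere let $u_i$ be the ratio clipped to $[\gamma,1-\gamma]$.

Most profiles formed in this way are meaningless. Others describe a power of a disease, or a part that several diseases share. We separate true diseases from these by the potential
$$\Psi(u)=\sum_{i\in N(u)}u_i,$$
which decreases both when symptoms are dropped and when $u$ is raised to a power.

**Lemma 6.** *Let $u$ be a profile with $d_u(q_j^l)<\eta$ and $\Psi(u)\ge(1-\eta)\Psi(q_j)$. Then $l=1$, and $d_u(q_k^{l'})\ge\eta$ for all $(k,l')\ne(j,1)$.*

**Algorithm 2: FindDisease**

1. Repeat $R$ times: obtain $H$ from Locate, choose a uniformly random probe of size $T_1$ inside $H$, and form a profile from it. Skip the trial if this is undefined.
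2. Discard a profile $u$ if $|N(u)|<T_2$, or if $d_u(\hat q_k^l)<2\eta$ for some $k\in K$ and $l\le L$.
3. From each remaining $u$, draw a probe $\pi_u$ of size $T_2$. Discard $u$ unless $\hat G(\pi_u)\ge\Lambda_{\pi_u}(u)/(2M)$.
4. Select the remaining $u$ with the largest $\Psi(u)$, and set $\pi_1=\pi_u$.
5. Form a profile from $\pi_1$, and draw a probe $\pi_2$ of size $T_2$ from it. Return the read-out of $\hat G$ on $\pi_1,\pi_2$.

**Lemma 7.** *Suppose the invariant holds and $J\ne\emptyset$. With probability at least $1-3M^{-3}$, the probes $\pi_1,\pi_2$ have no common symptom and isolate the same disease $j\in J$. The invariant then holds for $K\cup\{j\}$.*

*Proof.* By Lemma 5, all probes drawn in lines 3 and 5 are typical, except with probability $2M^{-3}$. We work on this event.

*Profiles formed from isolating probes.* Let $u$ be formed from a probe that isolates a disease $j$. By Lemma 4, $N(u)$ is $N_j$ with the symptoms of the probe removed, and $|u_i-q_{ji}|\le M^{-15}$ on $N(u)$. Using (1), (2) and $\Psi(q_j)\ge\gamma|N_j|$, we get
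$$|N(u)|\ge T_2,\qquad\Psi(u)\ge(1-\eta)\Psi(q_j),\qquad d_u(q_k^l)\ge3\eta\ \text{ for }(k,l)\ne(j,1).\tag{8}$$
Any probe $\pi$ drawn from $u$ has $\Lambda_\pi(q_j)\ge0.9\Lambda_\pi(u)$. If it is typical, it therefore isolates $j$. It then also passes the test in line 3, by (7), (4) and $r_j\ge1/M$.

*A good candidate survives.* Let $j^*$ maximize $\Psi(q_j)$ over $J$. Then $|N_{j^*}|\ge\Psi(q_{j^*})\ge\gamma D$, so Lemma 2 applies to $j^*$. Suppose $H$ is as in that lemma. Put $N'=N_{j^*}\cap H$, and let $v$ equal $q_{j^*}$ on $N'$ and $1$ elsewhere.

By (1), every harmonic other than $(j^*,1)$ has $d_v\ge\gamma/4$. So a probe of size $T_1$ drawn from $v$ isolates $j^*$ with probability at least $1/2$. Line 1 gives each probe inside $N'$ at least
$$2^{-T_1}\binom{|N'|}{T_1}\Big/\binom{|H|}{T_1}\ \ge\ \Big(\frac{|N'|-T_1}{2|H|}\Big)^{T_1}\ \ge\ \Big(\frac{\gamma^{11}}{36}\Big)^{T_1}$$
times the probability that it has when drawn from $v$.

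Each trial thus isolates $j^*$ with probability at least $M/R$, and some trial does so except with probability $e^{-M}$. Let $u^*$ be the resulting profile. For $k\in K$ and $l\le L$ we have $\|\hat q_k^l-q_k^l\|_\infty<\eta$. By (8) and the preceding paragraph, $u^*$ survives lines 2 and 3.

*The selected candidate is correct.* Let $u$ be selected in line 4. It passed line 3, and $\Lambda_{\pi_1}(u)\ge\gamma^{T_2}$. So (4) and (6) give
$$\gamma^{-L}\sum_k\sum_{l\le L}\Lambda_{\pi_1}(q_k^l)\ge\frac{\Lambda_{\pi_1}(u)}{4M}.$$
Hence some harmonic $(j,l)$ has $\Lambda_{\pi_1}(q_j^l)\ge M^{-3}\Lambda_{\pi_1}(u)$. Since $\pi_1$ is typical, $d_u(q_j^l)<\eta$. Since $u$ survived line 2, $j\in J$. Therefore
$$\Psi(u)\ge\Psi(u^*)\ge(1-\eta)\Psi(q_{j^*})\ge(1-\eta)\Psi(q_j).$$

By Lemma 6, $l=1$ and all other harmonics are at distance at least $\eta$ from $u$. Their values of $\Lambda_{\pi_1}$ are at most $M^{-25}\Lambda_{\pi_1}(u)\le M^{-22}\Lambda_{\pi_1}(q_j)$. So $\pi_1$ isolates $j$.

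By the first part of the proof, $\pi_2$ isolates $j$ as well. It avoids $\pi_1$ by construction. By Lemma 4, the returned estimate has error at most $M^{-16}+M^2\zeta\le M^{-15}$. ∎

### 2.3 Step 3: Removing the Systematic Error

The estimates so far have a bias of up to $M^{-16}$, however many samples we take. Larger probes would reduce it, but a disease may have only $O(\log M)$ symptoms. We instead compute the bias under the current estimate and subtract it.

Suppose all diseases have been found, and keep the two probes of each. Let $\Gamma(\theta')$ collect all read-outs of $G_{\theta'}$, and let $\hat\Gamma$ collect those of $\hat G$. The bias $b(\theta')=\Gamma(\theta')-\theta'$ can be evaluated without data. Iterate
$$\theta_0=\hat\Gamma,\qquad\theta_{t+1}=\hat\Gamma-b(\theta_t).$$

**Lemma 8.** *For $t\ge\log_2(1/\zeta)$ we have $\|\theta_t-\theta\|_\infty\le3M^2\zeta$.*

*Proof.* By Lemma 4(a), $b$ is holomorphic on $\mathcal P$ and $\|b\|_\infty\le M^{-16}$ there. Let $\mathcal P'$ be the concentric polydisc of half the radius. For $\theta'\in\mathcal P'$ and $\|v\|_\infty=1$, apply Cauchy's estimate to $z\mapsto b(\theta'+zv)$ on $|z|<M^{-2}/2$. The derivative at $0$ has norm at most $2M^{-14}$. So $b$ is $\frac12$-Lipschitz on $\mathcal P'$.

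We have
$$\theta_{t+1}-\theta=\big(\hat\Gamma-\Gamma(\theta)\big)+\big(b(\theta)-b(\theta_t)\big).$$
By Lemma 4(b), as long as $\theta_t\in\mathcal P'$,
$$\|\theta_{t+1}-\theta\|_\infty\le M^2\zeta+\tfrac12\|\theta_t-\theta\|_\infty.$$
The initial error is at most $2M^{-16}$, and $M^2\zeta\le M^{-16}$. So all iterates stay in $\mathcal P'$, and the error after $t$ steps is at most $2M^2\zeta+2^{-t}$. ∎

## 3 Sample Complexity

We now combine the three steps, and then show that the degree assumption cannot be dropped.

*Proof of Theorem 3.* Put $t=T_2+1$ and $\xi=\zeta(\gamma/2)^{T_2}$. By Fact 1 in the Appendix, $\Pr[x_S=0]\ge\gamma^t$ for $|S|\le t$. So (4) holds once all these probabilities are estimated to within $\gamma^t\xi/2$. There are at most $(n+1)^t$ such sets. By Hoeffding's inequality, (4) holds with probability $0.99$ given
$$2\gamma^{-2t}\xi^{-2}\log\big(200(n+1)^t\big)=M^{O_\gamma(1)}\epsilon^{-2}\log n$$
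samples.

Start with $K=\emptyset$. Call FindDisease until $W$ vanishes on all pairs, for at most $M$ rounds. By Lemma 1, the stopping condition holds exactly when $J=\emptyset$. By Lemma 7, except with probability $3M^{-2}$, we stop after $m$ rounds with every $N_j$ known.

Lemma 8 gives all $r_j$ and $q_{ji}$ to within $3\epsilon M^{-16}$. The same bound holds for $p_j=r_j/(1+r_j)$. Finally,
$$\log\lambda_i=F(\{i\})-\sum_j\log\big(1-p_j(1-q_{ji})\big).$$
Each argument in the sum is at least $\gamma$, so substituting our estimates gives $\lambda_i$ to within $\epsilon$.

The algorithm evaluates $n^2M^{O_\gamma(1)}$ alternating sums of empirical log-probabilities. Each has at most $2^{T_2}=M^{O_\gamma(1)}$ terms, and each term reads at most $t$ entries of every sample. Each iteration of Step 3 costs $nM^{O_\gamma(1)}$. This gives the stated running time. ∎

**Theorem 4.** *Let $\gamma=10^{-3}$, $n\ge2$ and $m=M=2^n$. There are two networks that satisfy Assumptions 1 and 2, have $|N_j|=\log_2M$ for all $j$, and generate the same distribution, although under every relabeling some parameter differs by at least $\gamma$.*

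*Proof.* Draw $q_1,\dots,q_m$ uniformly from $[0.6,0.7]^n$. An $\ell_1$ ball of radius $2\gamma n$ has volume at most $(4e\gamma)^n$. So some two of the vectors are within $\ell_1$ distance $2\gamma n$ with probability at most $4^n(40e\gamma)^n<1$. Fix a choice for which this does not happen, and put $p_j=1/m$ and $\lambda_i=1$.

Perturb every $q_{ji}$ by at most $\gamma/2$. Assumption 1 holds for each resulting network, as does Assumption 2 with $l=1$. Assumption 2 holds for $l\ge2$ because all squares of entries are below $1/2$.

The perturbations form a cube whose boundary is a sphere of dimension $nm-1\ge2^n$. The distribution of $x$ is a continuous map from this sphere to $\mathbb R^{2^n}$. By the Borsuk–Ulam theorem, it takes the same value at two antipodal points.

These two networks differ by $\gamma$ in some entry. Any other matching of their diseases pairs two vectors at $\ell_1$ distance at least $\gamma n$, and these also differ by at least $\gamma$ in some entry. ∎

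## 4 Consequences for Structured Networks

We give two settings in which Assumption 2 holds automatically. Note that Assumption 1 remains true when $\gamma$ is decreased.

**Corollary 1** (Bounded overlap). *Suppose Assumption 1 holds, $|N_j\cap N_k|\le(1-\gamma)|N_j|$ for all $j\ne k$, and $|N_j|\ge C(\gamma^2)\log M$ for all $j$. Then the conclusion of Theorem 3 holds.*

*Proof.* For $i\in N_j\setminus N_k$ we have $|q_{ji}-q_{ki}^l|=1-q_{ji}\ge\gamma$. So Assumption 2 holds with $\gamma^2$. ∎

For example, include each edge independently with probability $\beta\le1/2$, where $\beta n$ is at least a large multiple of $\log M$. By Chernoff bounds, with high probability every disease has at least $\beta n/2$ symptoms and shares at most three quarters of them with any other disease. The corollary then applies to all strengths and priors allowed by Assumption 1, even if they are chosen after the graph.

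**Corollary 2** (Smoothed strengths). *Fix any graph. Draw the $q_{ji}$ on its edges independently and uniformly from arbitrary subintervals of $[\gamma,1-\gamma]$ of length $\sigma$. Suppose Assumption 1 holds and $|N_j|\ge C'(\gamma,\sigma)\log M$ for all $j$. Then, with probability $0.99$ over the strengths, the conclusion of Theorem 3 holds with exponents depending on $\gamma$ and $\sigma$.*

*Proof.* Choose $l_0=l_0(\gamma)$ with $(1-\gamma)^{l_0}\le\gamma/2$. For $l\ge l_0$, each entry of $q_k^l$ lies in $[0,\gamma/2]\cup\{1\}$. It is therefore at distance at least $\gamma/2$ from $q_{ji}$ for every $i\in N_j$.

For $l<l_0$ and $j\ne k$, condition on $q_k$. The events $|q_{ji}-q_{ki}^l|\le\sigma/8$, for $i\in N_j$, are independent and have probability at most $1/4$. More than half of them occur with probability at most $e^{-|N_j|/8}$. A union bound over the at most $M^2l_0$ triples $(j,k,l)$ gives Assumption 2 with the constant $\min(\gamma/2,\sigma/16)$. ∎

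## 5 Conclusion

We showed that noisy-OR networks with bounded parameters, logarithmic degree and pairwise separated diseases can be learned to any precision in polynomial time. The algorithm needs neither private symptoms nor random weights, and the vectors $q_j$ need not be linearly independent.

Several questions remain. It would be useful to allow arbitrarily weak edges, and to require separation only for $l=1$. Our exponent is far from practical, and we do not know its best dependence on $\gamma$. Networks with several hidden layers seem to need a new idea, because $F$ no longer splits into one term per disease.

## Appendix A: Prerequisites

**Fact 1.** $\Pr[x_S=0]\ge\prod_{i\in S}\Pr[x_i=0]$.

Indeed, the quantities $q_{ji}^{h_j}$ for $i\in S$ are nonnegative nonincreasing functions of $h_j$. Chebyshev's association inequality gives $\mathbb E\prod_iq_{ji}^{h_j}\ge\prod_i\mathbb E\,q_{ji}^{h_j}$. Now multiply over $j$.

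**Fact 2** (Maclaurin's inequality). If $b_1,\dots,b_s\ge0$ and $U$ is a uniform $T$-subset of $[s]$, then $\mathbb E\prod_{i\in U}b_i\le\big(\frac1s\sum_ib_i\big)^T$.

**Fact 3.** For $u,v\in[0,1]$ we have $\sqrt{uv}+\sqrt{(1-u)(1-v)}\le1-(u-v)^2/2$. This is the usual comparison of Hellinger and total variation distance, applied to two Bernoulli distributions.

## Appendix B: Omitted Proof for Step 1

*Proof of Lemma 1.* Fix $j\in J$ with $B\subseteq N_j$, and put $w_j=r_j\prod_{i\in B}(1-q_{ji})$. We first show that
$$\tfrac{\gamma^2}2w_j\le g_j(\emptyset,B)\le\tfrac43w_j.\tag{9}$$

If $B=\{a,b\}$, then
$$g_j(\emptyset,B)=\log\Big(1+\frac{w_j}{(1+r_jq_{ja})(1+r_jq_{jb})}\Big).$$
Since $1+r_j\le1/\gamma$, this lies between $\log(1+\gamma^2w_j)$ and $w_j$. As $\gamma^2w_j\le1$, (9) follows.

Otherwise $2^{|B|}r_j\le1/2$, and
$$g_j(\emptyset,B)=\sum_{l\ge1}\frac{(-1)^{l+1}r_j^l}l\prod_{i\in B}(1-q_{ji}^l).$$
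The first term is $w_j$. Using $1-q^l\le l(1-q)$ and $l\le2^{l-1}$, the $l$th term has absolute value at most $w_j(2^{|B|-1}r_j)^{l-1}\le4^{1-l}w_j$. The terms with $l\ge2$ thus total at most $w_j/3$ in absolute value, which gives (9).

Next we bound the effect of estimation. For $k\in K$ and $|S|\le s_0$,
$$|\hat r_k\hat q_k(S)-r_kq_k(S)|\le(1+s_0/\gamma)M^{-15}\le M^{-14}.$$
The function $\log(1+z)$ is $1$-Lipschitz for $z\ge0$, and both $2^{s_0}$ and $|K|$ are at most $M$. By (3) and (4), the number computed in the definition of $W(B)$ is within $M^{-11}$ of $\sum_{j\in J}g_j(\emptyset,B)$.

If $w(B)=0$, this sum is zero, so $W(B)=0$. Otherwise $w(B)\ge\gamma^{s_0}/M\ge M^{-2}$. Summing (9) over $j$ shows that the computed number lies in $[\gamma^2w(B)/4,\,2w(B)]$. In particular it is at least $M^{-3}$, so it equals $W(B)$. ∎

## Appendix C: Omitted Proofs for Step 2

*Proof of Lemma 3.* On $\mathcal P$ we have $|r'_k|\le1/\gamma$, and $|q'_{ki}|\le1-\gamma/2$ for $i\in N_k$. A disease with $B\not\subseteq N_k$ contributes zero both to $G_{\theta'}$ and to the double sum in (6).

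Suppose $B\subseteq N_k$. Since $\pi$ is quiet, every $z=r'_kq'_k(A\cup E\cup S)$ with $S\subseteq B$ satisfies
$$|z|\le\gamma^{-1}(1-\gamma/2)^{\gamma T/4}\le e^{-\gamma^2T/10}\le1/2.$$
Truncating the series of $\log(1+z)$ after $L$ terms therefore costs at most $|z|^L$. The identity
$$\sum_{S\subseteq B}(-1)^{|S|}v(A\cup E\cup S)=v(E)\Lambda_\pi(v)$$
turns the truncated series into the double sum in (6). Since $\gamma^2L/10\ge2/\gamma\ge1+\log(2/\gamma)$, the total error is at most
$$M2^Te^{-\gamma^2LT/10}\le M\gamma^Te^{-T}\le\gamma^TM^{-20}.$$

Now suppose $\pi$ isolates $j$. Consider one factor of $\Lambda_\pi(q_k^l)$ as $\theta$ is replaced by $\theta'$. It is either identically zero, or it changes by a relative amount of at most $2L/(\gamma M^2)$. There are at most $T_2$ factors, so
$$\tfrac12\Lambda_\pi(q_k^l)\le\big|\Lambda_\pi\big((q'_k)^l\big)\big|\le2\Lambda_\pi(q_k^l).$$
Also $\Lambda_\pi(q_j)\ge\gamma^T$, because each of its factors is nonzero and hence at least $\gamma$.

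Divide (6) by $\Lambda_\pi(q'_j)$. The harmonics other than $(j,1)$ and the truncation error contribute at most $(4\gamma^{-L}LM+2)M^{-20}\le M^{-18}$ in total. This proves (7). ∎

*Proof of Lemma 4.* Fix $\theta'\in\mathcal P$. For each probe, divide the input values by $\Lambda_\pi(q'_j)$, and call the results $y_E$. Let $\mathcal Y$ be the convex set of inputs with $|y_E-r'_jq'_j(E)|\le2M^{-18}$ for all $E$.

By (7), the input $G_{\theta'}$ is within $M^{-18}$ of the center of $\mathcal Y$. When $\theta'=\theta$, the normalized inputs $\hat G$ and $G$ differ by at most $\zeta$, by (4). So $\hat G$ also lies in $\mathcal Y$ in that case.

On $\mathcal Y$ we have $1/(2M)\le|y_\emptyset|\le1/\gamma$, and hence
$$|y_{\{i\}}/y_\emptyset-q'_{ji}|\le8M^{-17}.$$
This proves the first assertion.

For two probes, it also shows that each factor of $\Lambda_{\pi_1}(\hat q_j)$ has modulus at least $\gamma/2$, and that $|\Lambda_{\pi_1}(q'_j)/\Lambda_{\pi_1}(\hat q_j)|\le2$. So the read-out
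$$\hat q_{ji}=\frac{y_{\{i\}}}{y_\emptyset},\qquad\hat r_j=y_\emptyset\,\frac{\Lambda_{\pi_1}(q'_j)}{\Lambda_{\pi_1}(\hat q_j)}$$
is a rational function with no pole on $\mathcal Y$, and $|\hat r_j|\le2/\gamma$. Differentiating gives
$$|d\hat q_{ji}|\le4M\|dy\|_\infty,\qquad|d\hat r_j|\le\big(2+16T_2M/\gamma^2\big)\|dy\|_\infty.$$
The read-out is therefore $M^2$-Lipschitz on $\mathcal Y$. At the center it equals $(r'_j,q'_j)$. This gives the bounds in (a) and (b).

Finally, the values $G_{\theta'}(A\cup E,B)$ are holomorphic in $\theta'$, because every logarithm in them is evaluated within distance $1/2$ of $1$. So the read-out is holomorphic in $\theta'$. ∎

*Proof of Lemma 5.* Let $v\in[0,1]^n$ have $d_u(v)\ge\eta$. Average first over the split into $A$ and $B$, and then over the chosen set $U$. By Facts 2 and 3 and Jensen's inequality,
$$\mathbb E\sqrt{\frac{\Lambda_\pi(v)}{\Lambda_\pi(u)}}=\mathbb E\prod_{i\in U}\Big(\sqrt{u_iv_i}+\sqrt{(1-u_i)(1-v_i)}\Big)\le(1-\eta^2/2)^T.$$
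By Markov's inequality, $\Lambda_\pi(v)>M^{-25}\Lambda_\pi(u)$ has probability at most $M^{12.5}e^{-\eta^2T/2}$. Summing over the at most $ML$ harmonics gives at most $M^{14}e^{-\eta^2T/2}$.

For quietness, fix a disease $k$. If $N_k$ contains at most half of $N(u)$, then Fact 2 gives $\Pr[B\subseteq N_k]\le(1-\gamma/2)^T$. Otherwise Fact 2 gives
$$\mathbb E\,e^{-|A\cap N_k|}\le\big(1-\tfrac\gamma2(1-e^{-1})\big)^T\le e^{-0.31\gamma T},$$
so $\Pr[|A\cap N_k|<\gamma T/4]\le e^{-0.06\gamma T}$. Similarly,
$$\Pr[|B|\le1]\le e\cdot\mathbb E\,e^{-|B|}\le e^{1-0.6\gamma T}.$$
Each of these $m+1$ bounds is at most $3e^{-\eta^2T/2}$. A union bound completes the proof. ∎

*Proof of Lemma 6.* Put $s=|N(u)|$ and $I=N(u)\cap N_j$. Each $i\in N(u)\setminus I$ has $|u_i-q_{ji}^l|\ge\gamma$. So $|N(u)\setminus I|\le\eta s/\gamma$, and in particular $|I|\ge s/2$. It follows that
$$\sum_{i\in I}q_{ji}^l\ge\Psi(u)-\eta s/\gamma-\eta s.$$
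On the other hand,
$$\sum_{i\in I}q_{ji}+\gamma|N_j\setminus I|\le\Psi(q_j)\le\frac{\Psi(u)}{1-\eta}\le\Psi(u)+2\eta s.$$
Subtracting gives
$$\sum_{i\in I}(q_{ji}-q_{ji}^l)+\gamma|N_j\setminus I|\le\frac{2\eta s}\gamma=\frac{\gamma^2s}{50}.$$
If $l\ge2$, the first sum is at least $\gamma s/4$, a contradiction. Hence $l=1$ and $|N_j\setminus I|\le\gamma s/50$.

For $(k,l')\ne(j,1)$, inequality (1) and $|N_j|\ge s/2$ now give
$$s\,d_u(q_k^{l'})\ge\sum_{i\in I}|q_{ji}-q_{ki}^{l'}|-\eta s\ge\frac{\gamma s}4-\frac{\gamma s}{50}-\eta s\ge\eta s.\qquad∎$$
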